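# CARMA★: A square-root Pareto guarantee for bottleneck congestion management with karma

Claude

*Autonomous unpublished manuscript*

## Abstract

In the CARMA scheme of Elokda et al., commuters bid non-tradable karma for a fast lane that holds a share $\theta$ of a bottleneck's capacity. With common schedule preferences and uniform redistribution, every commuter type is known to improve strictly on the no-policy cost $c^*$, but the result gives no margin. We strengthen it in the same discrete-time model, with a small auction smoothing parameter.

First, under common schedule preferences, the improvement is strict at every stationary equilibrium of every scheme that allows saving, including the time-dependent CARMA+.

Second, we design CARMA★, which adds a small levy and a karma lottery for off-peak travel. Its only preference input is a lower bound $\delta$ on the discount factors. It has an equilibrium, and for $\theta\le\delta$ every equilibrium gives every type a normalized long-term cost of at most $c^*/(1+\sqrt{\delta\theta})$, up to errors that vanish with a fine time grid and ample karma. With heterogeneous schedule preferences, the bound holds with $c^*$ computed from each type's own penalties. This gives a strong Pareto improvement over an explicit, bounded range of heterogeneity.

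Third, for identical commuters with a constant value of time, no equilibrium of any karma scheme has average cost below $c^*/(1+\sqrt\theta)$, up to grid error. The guarantee is therefore asymptotically optimal for patient commuters. In this population, uniform redistribution saves only $O(\theta)$, again up to grid error.

## 1. Introduction

Rush-hour queues waste time without adding to the number of vehicles served. A time-varying toll can remove them [2, 3], but it gives the best travel times to those most able to pay. This motivates policies that use no money and leave every commuter better off.

Elokda et al. [1] proposed such a policy, CARMA. A share $\theta$ of the bottleneck becomes a queue-free fast lane, access is auctioned daily for karma, and the proceeds return to the commuters. Their main welfare theorem [1, Prop. 4] says that at every Stationary Nash Equilibrium (SNE), each type's normalized long-term cost is strictly below the no-policy cost $c^*$. The Value of Time (VOT) may follow a different Markov chain for each type.

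That theorem gives no size for the gain. It also requires one particular payment and redistribution rule, a common desired arrival time, and common delay penalties. Its authors ask whether these requirements can be relaxed, what the optimal karma rule is, and how much private information that rule needs.

We obtain the following results, under the discretization conditions of Assumption 1.

- **General rules.** With common schedule preferences, no karma scheme leaves any type worse off at an SNE. Every scheme that allows saving makes all types strictly better off (Proposition 1).

- **An explicit margin.** We construct a scheme, CARMA★, that has an SNE (Proposition 2). If discount factors are at least $\delta\ge\theta$, every SNE gives every type a cost of at most
$$\Big(\frac{1}{1+\sqrt{\delta\theta}}+o(1)\Big)c^*_\tau$$
as the grid is refined and the karma supply grows (Proposition 3). Here $c^*_\tau$ is the no-policy cost of a population consisting only of type $\tau$. The scheme uses no desired arrival times, penalties or VOT processes.

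- **Heterogeneous schedules.** CARMA★ is strongly Pareto improving over an explicit range of desired arrival times and queuing penalties (Corollary 4). We do not settle unrestricted heterogeneity.

- **Optimality.** In the worst case over VOT processes, the limiting factor is optimal for the long-term cost as $\delta\to1$. For the cost from the least favorable karma balance, it is optimal at every $\delta$ above an explicit threshold (Proposition 5). On a fine grid, uniform redistribution can guarantee a margin of only $O(\theta)$ (Proposition 6).

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 treats general karma rules, Section 5 presents CARMA★, and Section 6 gives the lower bounds. Section 7 concludes. All proofs are in the appendix.

## 2. Related work

Pareto improvements at a bottleneck have been obtained by rotating toll exemptions [4], by reserving capacity for a priority group [5], and by pricing some of the lanes [6]. Lamotte et al. [7] find that heterogeneous schedule preferences mostly work against such improvements under priority schemes.

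A second line of work rewards off-peak travel, with money [8] or tradable credits [9]. Off-peak lotteries have been tested in the field and in the laboratory [10, 11]. Within karma, the idea of redistributing more to early and late travelers is due to [1]. Their heuristic scheme CARMA+ performs well numerically but has no proved welfare guarantee. CARMA★ builds on these ideas and on rank-order tournaments [12]. Its distinctive features are that ranks come from measured flows and that prizes are indexed to auction prices.

Karma economies and karma taxes are developed in [13], within the framework of dynamic population games [14]. Karma equilibria are linked to maximum long-run Nash welfare in [15], under additively separable resource utilities (see the discussion in [16]). That result does not address a slow-lane queue whose shape depends on the redistribution rule.

Our upper bound exhibits a strategy that protects one commuter whatever the others do. This method is familiar from repeated auctions with artificial currency [17, 18, 19]. Our lower bound uses continuation-value accounting in the style of [20]. The counting argument for a queue-free slot and the argument that a saver eventually affords the fast lane are adapted from [1].

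## 3. Bottleneck congestion management with karma

We use the model of [1], written in costs instead of rewards, and let penalties and discount factors vary by type. Throughout, $y^+=\max\{y,0\}$, except that $u^+$ and $k^+$ denote next-day states. Dependence on the social state is left implicit.

### 3.1. Bottleneck and commuters

A population of $N$ commuters, normalized to mass one, crosses a bottleneck of capacity $s$ each day. The fast lane has capacity $\theta s$, with $0<\theta<1$. Departures take place in slots $\mathcal T=\{t^1,t^1+\Delta,\dots,t^T\}$. Put
$$L=N/s,\qquad n=L/\Delta,\qquad f=\theta/n .$$
In one slot, the fast lane can serve mass $f$ and the slow lane mass $(1-\theta)/n$.

There are finitely many types $\tau$, with masses $g_\tau>0$. Type $\tau$ has a desired arrival time $t^*_\tau$ and a discount factor $\delta_\tau\in(0,1)$. Its penalties for queuing, earliness and lateness satisfy $\alpha_\tau>\beta_\tau>0$ and $\gamma_\tau>0$. Its VOT $u>0$ follows an exogenous, finite, irreducible Markov chain $\phi_\tau$, with stationary law $\mathbb P_\tau$ and mean $\bar u_\tau$. Define
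$$S_\tau(t)=\beta_\tau(t^*_\tau-t)^++\gamma_\tau(t-t^*_\tau)^+,\qquad c^*_\tau=\frac{\beta_\tau\gamma_\tau}{\beta_\tau+\gamma_\tau}L .$$
For $y\ge0$,
$$\{t\in\mathbb R: S_\tau(t)\le y\}\ \text{ is a closed interval of length } yL/c^*_\tau. \tag{1}$$

The benchmark NOM is the classical continuous-time equilibrium without intervention. With common schedule preferences, its cost per unit of VOT is $c^*$ and its rush hour is $[t^{\rm start},t^{\rm end}]=\{S\le c^*\}$ [1, 3].

### 3.2. Immediate cost

A commuter with karma $k\in\{0,1,\dots\}$ chooses a slot $t$ and a bid $b\in\{0,\dots,k\}$. A *social state* $(d,\pi)$ consists of masses $d_\tau[u,k]$ and policies $\pi_\tau[t,b\mid u,k]$. The mean karma is a fixed positive integer $\bar k$.

Let $\nu[t,b]$ be the mass choosing $(t,b)$, and let $B[t,b]=\sum_{b'\ge b}\nu[t,b']$. The highest bids enter the fast lane. With the smoothing parameter $\epsilon>0$ of [1], the admission probability is
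$$\psi[t,b]=\min\Big\{1,\frac{(f-B[t,b+1])^+}{\nu[t,b]+\epsilon}\Big\}.$$
In particular,
$$\psi[t,b]=1\iff B[t,b]\le f-\epsilon. \tag{2}$$

Of the mass $m[t]=B[t,0]$ departing at $t$, the part $m^{\rm fast}[t]=\sum_b\nu[t,b]\psi[t,b]$ is admitted. The rest, $m^{\rm slow}[t]$, takes the slow lane. Starting from $q[t^1-\Delta]=0$, the queue and the delay are
$$q[t]=\Big(q[t-\Delta]+m^{\rm slow}[t]-\frac{1-\theta}{n}\Big)^+,\qquad w[t]=\frac{L\,q[t]}{1-\theta}.$$
The *outflow* of both lanes in slot $t$ is
$$z[t]=m^{\rm fast}[t]+\min\Big\{q[t-\Delta]+m^{\rm slow}[t],\frac{1-\theta}n\Big\}=m[t]+q[t-\Delta]-q[t]. \tag{3}$$

Action $(t,b)$ has expected cost $u\,\ell_\tau[t,b]$, where
$$\ell_\tau[t,b]=\psi[t,b]\,S_\tau(t)+(1-\psi[t,b])\,C_\tau[t],\qquad C_\tau[t]=\alpha_\tau w[t]+S_\tau(t+w[t]).$$
Since $\alpha_\tau>\beta_\tau$, we have $S_\tau(t)\le\ell_\tau[t,b]\le C_\tau[t]$.

### 3.3. Karma schemes and equilibrium

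A *karma scheme* is any transition kernel $\kappa[k^+\mid k,t,b](d,\pi)$. In CARMA, admitted commuters pay their bids, and everyone receives the average payment
$$\bar p=\sum_{t,b}\nu[t,b]\,\psi[t,b]\,b .$$
In CARMA+, the proceeds are instead shared in proportion to positive weights that depend on the slot. Non-integer amounts are rounded at random to an adjacent integer, preserving the mean.

**Definition 1 (SNE).** A social state is an SNE if $d$ is stationary and each $\pi_\tau$ uses only minimizing actions in the Bellman equation
$$J_\tau[u,k]=\min_{t\in\mathcal T,\ b\le k}\Big\{u\,\ell_\tau[t,b]+\delta_\tau\sum_{u^+,k^+}\phi_\tau[u^+\mid u]\,\kappa[k^+\mid k,t,b]\,J_\tau[u^+,k^+]\Big\}, \tag{4}$$
where $J_\tau$ is its unique bounded solution.

The following assumption is in force throughout.

**Assumption 1 (Discretization).** The number $n$ is a positive integer and $\epsilon\le\theta/(n+1)^3$. For each type and each $j\le n+1$, at least $j$ slots satisfy $S_\tau(t)\le jc^*_\tau/n$.

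By (1), the last condition holds whenever $[t^1,t^T]$ is wide enough. The default parameters of [1] satisfy Assumption 1.

### 3.4. Performance measures

The *normalized long-term average cost* of [1] is
$$\bar c_\tau=\frac1{g_\tau\bar u_\tau}\sum_{u,k,t,b}d_\tau[u,k]\,\pi_\tau[t,b\mid u,k]\;u\,\ell_\tau[t,b].$$
An SNE is a *strong Pareto improvement* if every $\bar c_\tau$ is strictly below that type's normalized cost under NOM.

We also use the *worst-balance cost*
$$\hat c_\tau=\frac{1-\delta_\tau}{\bar u_\tau}\sum_u\mathbb P_\tau[u]\,\sup_kJ_\tau[u,k].$$
It satisfies $\bar c_\tau\le\hat c_\tau$ (Lemma 9). A bound on $\hat c_\tau$ also protects a newcomer who has no karma.

## 4. Strong Pareto improvement under general karma rules

This section keeps the preference assumptions of [1, Prop. 4].

**Assumption 2 (Common schedule preferences).** All types share $t^*,\alpha,\beta,\gamma$, and $t^*,t^{\rm start},t^{\rm end}\in\mathcal T$.

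The rush hour then contains $n+1$ slots, and Assumption 1 reduces to its bound on $\epsilon$.

**Definition 2 (Saving).** A scheme *allows saving* if, whenever a positive mass of commuters places positive bids,
$$\sum_{k^+>k}\kappa[k^+\mid k,t,0]>0\quad\text{for all }k\text{ and }t .$$

This holds if zero bidders pay nothing, winning positive bids raise revenue, and everyone has some chance of receiving part of that revenue. Examples are CARMA, CARMA+ with any positive weights, and their all-pay variants.

**Proposition 1.** *Under Assumptions 1 and 2, every SNE of every karma scheme satisfies $\bar c_\tau\le c^*$ for all types. If the scheme allows saving, then $\bar c_\tau<c^*$ for all types.*

*Proof.* See Appendix A.2.

The proof in [1] bounds the cost on each day, using the fact that no action earns more karma than a zero bid in a queue-free slot. That fact can fail when rewards depend on the slot. We bound the discounted cost instead, and use stationarity to convert it into the long-term average.

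## 5. CARMA★: A guaranteed margin of improvement

A rough calculation motivates the design. Measure costs in units of $c^*$, so that schedule costs in the rush hour are uniform on $[0,1]$. To hold everyone's cost at a level $a$, those who travel at times costing more than $a$ need a total compensation of $(1-a)^2/2$. The fast lane offers a total surplus of $\theta a^2/2$, which they can receive one day later. Setting $\delta\theta a^2=(1-a)^2$ gives $a=1/(1+\sqrt{\delta\theta})$.

### 5.1. Description of the scheme

Fix a design parameter $\delta\in(0,1)$ and put
$$\eta=\frac{\theta}{\bar k+\theta},\qquad \tilde\theta=\min\{\delta,\,(1-\eta)(\theta-2n\epsilon)\},\qquad a=\frac1{1+\sqrt{\delta\tilde\theta}},\qquad \omega=\sqrt{\tilde\theta/\delta}.$$
Then $\tilde\theta>0$, $\omega\le1$, and
$$\omega\,\frac{1-a}{a}=\tilde\theta,\qquad \delta\omega\,\frac a{1-a}=1. \tag{5}$$

The lanes, actions and auction are those of CARMA. For a commuter who departed at $t$, draw $\xi_1,\xi_2,\xi_3$ independently and uniformly from $[0,\epsilon]$, and proceed as follows.

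1. **Payment.** The commuter pays its bid if admitted. A fraction $\eta$ of its remaining balance is then collected as a levy.

2. **Rank.** Its score is $z[t]+\xi_1$. Let $F(y)=\sum_{t'}m[t']\Pr(z[t']+\xi_1>y)$ be the share of the population scoring above $y$. Its rank is
$$R=F(z[t]+\xi_1)-\xi_2 ,$$
so emptier slots tend to give higher ranks.

3. **Prize.** Define the price of each slot $t'$ by
$$p[t']=\min\{b:B[t',b]\le f-\epsilon-\xi_3\},$$
and sort the prices as $p_1\ge p_2\ge\cdots$. If $R>a$, then with probability $\omega$ the commuter wins
$$X=p_{\lceil n\rho\rceil},\qquad\text{where }\ \rho=\frac{a(1-R)}{1-a}.$$
Otherwise $X=0$. Since $R<1$ almost surely, the index lies in $\{1,\dots,n\}$.

4. **Remainder.** Everyone receives $r=(1-\eta)(\bar p+\theta)-\bar X$, where $\bar X$ is the population mean of the prizes.

With randomized rounding, the new balance is
$$k^+=X+\operatorname{round}\big((1-\eta)(k-\text{bid paid})+r\big). \tag{6}$$

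By (2), bidding $p[t']$ wins slot $t'$ with certainty. The levy finances the extra unit of karma needed to beat a tie. The random perturbations make the kernel continuous.

### 5.2. Existence of an equilibrium

**Proposition 2.** *Under Assumption 1, the remainder satisfies $0\le r\le\bar k$ and the mean karma is preserved at every social state. Moreover, CARMA★ has an SNE.*

*Proof.* See Appendix A.3.

### 5.3. CARMA★ guarantees a square-root margin

Our main result does not need Assumption 2.

**Proposition 3.** *Under Assumption 1, at every SNE of CARMA★, every type with $\delta_\tau\ge\delta$ satisfies*
$$\bar c_\tau\le\hat c_\tau\le G\,c^*_\tau,\qquad G=\frac1{1+\sqrt{\delta\tilde\theta}}+\frac1n+(n+1)^2\epsilon .$$
*If $\theta\le\delta$, then $G\to1/(1+\sqrt{\delta\theta})$ as $n,\bar k\to\infty$.*

*Proof.* See Appendix A.4.

The proof considers a commuter who takes its favorite slot with spare capacity and spends any prize the next day. If that slot is inconvenient, many better slots must be full, so the commuter's rank is high. The prize is calibrated to repay the inconvenience. Nothing is required of the other commuters' preferences.

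### 5.4. Heterogeneous desired arrival times and penalties

With heterogeneous schedules, a NOM equilibrium consists of an arrival flow within capacity and a delay $w^0(t)\ge0$ for each arrival time. Each commuter's arrival time minimizes $\alpha_\tau w^0(t)+S_\tau(t)$. Call the minimum $c^{\rm NOM}_\tau$. By Proposition 3, a type with $\delta_\tau\ge\delta$ gains strictly whenever $c^{\rm NOM}_\tau>Gc^*_\tau$. The next condition ensures this for all types.

**Corollary 4.** *Let Assumption 1 hold, let all $\delta_\tau\ge\delta$, and let the types share $\beta$ and $\gamma$. Put $\mu=\max_\tau\alpha_\tau/\min_\tau\alpha_\tau$ and $D=\max_\tau t^*_\tau-\min_\tau t^*_\tau$. If*
$$\mu\,G+\frac{(\beta+\gamma)D}{c^*}<1,$$
*then every SNE of CARMA★ is a strong Pareto improvement over every NOM equilibrium.*

*Proof.* See Appendix A.5.

## 6. Limits of karma schemes

A guarantee that holds for all VOT processes must hold for a constant one. This section therefore considers one type with constant VOT and discount factor $\delta$.

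### 6.1. No scheme guarantees asymptotically more

**Proposition 5.** *Under Assumption 1, with one type and constant VOT, every SNE of every karma scheme satisfies*
$$\bar c\ \ge\ \frac{c^*}{1+\sqrt\theta}-\beta\Delta .$$
*If $\delta\ge\gamma/(\alpha+\gamma)$, it also satisfies*
$$\hat c\ \ge\ \frac{c^*}{1+\sqrt{\delta\theta}}-\beta\Delta .$$

*Proof.* See Appendix A.6.

These bounds apply even to a designer who knows all preferences. Consider the limit $n,\bar k\to\infty$ with $L$ fixed. For $\delta\ge\max\{\theta,\gamma/(\alpha+\gamma)\}$, Propositions 2, 3 and 5 show that the best worst-balance guarantee is exactly $c^*/(1+\sqrt{\delta\theta})$. As $\delta\to1$, the best long-term guarantee tends to $c^*/(1+\sqrt\theta)$. Attaining these guarantees requires no knowledge of desired arrival times, penalties or VOT processes.

### 6.2. Uniform redistribution guarantees at most a linear margin

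**Proposition 6.** *Under Assumptions 1 and 2, with one type and constant VOT, every SNE of CARMA satisfies*
$$\bar c\ \ge\ \big(1-(2+\gamma/\alpha)\,\theta\big)c^*-\beta\Delta .$$

*Proof.* See Appendix A.7.

On a fine grid and for a small fast lane, CARMA thus saves an $O(\theta)$ share of this population's cost. CARMA★ saves a share of at least $(1-o(1))\sqrt{\delta\theta}$.

### 6.3. Numerical values

The default parameters of [1] include $\theta=0.2$, $\delta=0.99$ and $\bar k=10$, for which the levy is about 2% per day. The formulas give the following values under common schedule preferences.

| Policy | Normalized cost divided by $c^*$ |
|---|---|
| CARMA, guarantee of [1] | $<1$ |
| CARMA★, any VOT, grid of [1] ($n=10$, $\epsilon=10^{-4}$) | $\le0.808$ |
| CARMA★, any VOT, $n\to\infty$ | $\le0.695$ |
| Any karma scheme, one type with constant VOT, $n\to\infty$ | $\ge0.690$ |

With the penalties of [1] and a fine grid, Corollary 4 covers $\mu\le1.44$ when $D=0$, and $D\le7$ minutes when $\mu=1$.

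## 7. Conclusions

Under common schedule preferences, the strong Pareto improvement of CARMA extends to every karma scheme that allows saving. A levy and a price-indexed off-peak lottery turn it into an explicit margin of order $\sqrt\theta$ on a fine grid. This margin is asymptotically optimal in the worst case over VOT processes, in the sense of Section 6.1.

Three questions remain open. The first is whether a Pareto improvement can be guaranteed for widely dispersed desired arrival times. The second is the optimal design for a given non-constant VOT process. The third is robustness to measurement error, since CARMA★ reacts to flow differences of order $\epsilon$.

## Appendix A. Proofs

### A.1. Supporting lemmas

**Lemma 7.** *At every social state, $m^{\rm fast}[t]\le f$. If $\psi[t,b]<1$, the admitted mass with bids at least $b$ in slot $t$ is at least $f-\epsilon$. In all cases, that mass is at least $\min\{B[t,b],f-\epsilon\}$.*

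*Proof.* Drop $t$ from the notation. We have
$$\nu[b]\psi[b]\le\min\{\nu[b],(f-B[b+1])^+\}=\min\{B[b],f\}-\min\{B[b+1],f\}.$$
Summing over $b$ gives the first claim.

If $\psi[b]<1$, let $b'\ge b$ be the largest bid with $B[b']>f-\epsilon$. By (2), all higher bids are admitted. The admitted mass with bids at least $b'$ is therefore
$$B[b'+1]+\nu[b']\psi[b']=f-\epsilon\,\psi[b']\ge f-\epsilon .$$
If $\psi[b]=1$, the whole mass $B[b]$ is admitted. ∎

**Lemma 8.** *At every social state, $\sum_tz[t]\le1$. If $z[t]<1/n-\epsilon$, then $m[t]\le z[t]$ and $\ell_\tau[t,0]=S_\tau(t)$ for all types. Among any $n+1$ slots, one has $z[t]<1/n-(n+2)\epsilon$.*

*Proof.* Summing (3) gives $\sum_tz[t]=1-q[t^T]\le1$.

Suppose $z[t]<1/n-\epsilon$. If $q[t]=0$, neither lane has a delay, and $z[t]=m[t]+q[t-\Delta]\ge m[t]$. If $q[t]>0$, the slow lane discharges $(1-\theta)/n$, so $m^{\rm fast}[t]<f-\epsilon$. Lemma 7 then gives $\psi[t,0]=1$. Hence every bid is admitted, $\ell_\tau[t,0]=S_\tau(t)$, and $m[t]=m^{\rm fast}[t]\le z[t]$.

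Among any $n+1$ slots, one has $z[t]\le\frac1{n+1}=\frac1n-\frac1{n(n+1)}$. The last claim follows because $n(n+1)(n+2)\epsilon<(n+1)^3\epsilon<1$. ∎

**Lemma 9.** *At every SNE of every karma scheme,*
$$\bar c_\tau=\frac{1-\delta_\tau}{g_\tau\bar u_\tau}\sum_{u,k}d_\tau[u,k]\,J_\tau[u,k]\ \le\ \hat c_\tau\ \le\ \min_t\ell_\tau[t,0].$$

*Proof.* Average (4) over $d_\tau$ and $\pi_\tau$. Today's and tomorrow's states have the same law, which gives the equality. The VOT marginal of $d_\tau/g_\tau$ is stationary for $\phi_\tau$, so it equals $\mathbb P_\tau$. This gives the first inequality.

Let $H[u]=\sup_kJ_\tau[u,k]$. A zero bid is always feasible, so for every $t$,
$$H[u]\le u\,\ell_\tau[t,0]+\delta_\tau\sum_{u^+}\phi_\tau[u^+\mid u]H[u^+].$$
Averaging over $\mathbb P_\tau$ gives the second inequality. ∎

The last lemma expresses the capacity constraint when there is one type. Put $M[t]=\max\{S(t),S(t+w[t])\}$, so that $M[t]\le C[t]$. Draw a commuter at random and let $t$ be its slot. Set $Z=S(t)$ if it uses the fast lane and $Z=M[t]$ otherwise.

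**Lemma 10.** *At every social state and for every $y\ge0$,*
$$\Pr(Z+\beta\Delta\le y)\le y/c^*,\qquad \Pr(\text{fast lane and }Z+\beta\Delta\le y)\le\theta y/c^* .$$

*Proof.* Assign each commuter an auxiliary time $\sigma$. Spread the fast-lane users of slot $t$ uniformly over $(t-\Delta,t]$. Their density is at most $f/\Delta=\theta/L$.

Let $t^{\rm a}[t]=t+w[t]$. The queue recursion gives
$$t^{\rm a}[t]\ge t^{\rm a}[t-\Delta]+\frac{L\,m^{\rm slow}[t]}{1-\theta}.$$
Spread the slow-lane users of slot $t$ uniformly over $(t^{\rm a}[t-\Delta],t^{\rm a}[t]]$. These intervals are disjoint, so their density is at most $(1-\theta)/L$. Each interval lies in $(t-\Delta,t+w[t]]$.

On $(t-\Delta,t]$ we have $S\le S(t)+\beta\Delta$. On $[t,t+w[t]]$, convexity gives $S\le M[t]$. Thus $S(\sigma)\le Z+\beta\Delta$ in both lanes. Both claims now follow from (1) and the density bounds. ∎

### A.2. Proof of Proposition 1

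The function $\ell$ is the same for all types. The rush hour contains $n+1$ slots, so Lemma 8 gives a slot $t_0$ with $\ell[t_0,0]=S(t_0)\le c^*$. Lemma 9 then gives $\bar c_\tau\le c^*$.

For strictness, let $W_\tau[u]=\mathbb E\big[\sum_{i\ge0}\delta_\tau^iu_i\mid u_0=u\big]$ and $Y_\tau[u,k]=c^*W_\tau[u]-J_\tau[u,k]$. By (4), every feasible action satisfies
$$Y_\tau[u,k]\ge u\,(c^*-\ell[t,b])+\delta_\tau\,\mathbb E\big[Y_\tau[u^+,k^+]\mid u,k,t,b\big]. \tag{7}$$
We record three facts.

(i) $Y_\tau\ge0$. Indeed, $Y_\tau$ is bounded, and (7) at $(t_0,0)$ gives $\inf Y_\tau\ge\delta_\tau\inf Y_\tau$.

(ii) If $\bar c_\tau=c^*$, then $Y_\tau=0$ on the support of $d_\tau$. Indeed, by Lemma 9 the mean of $Y_\tau$ under $d_\tau/g_\tau$ is $\bar u_\tau(c^*-\bar c_\tau)/(1-\delta_\tau)$.

(iii) If $\psi[t^*,b]=1$ for some $b\le k$, then $Y_\tau[u,k]\ge uc^*>0$. This follows from (7) and (i).

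Now let the scheme allow saving, and suppose $\bar c_\tau=c^*$ for some type. By Lemma 9, $\ell[t,0]\ge c^*$ for all $t$.

Suppose first that positive bids have mass zero. Then every type has cost exactly $c^*$, so (ii) applies to every type. Since $\bar k>0$, some state in the support of $d$ has $k\ge1$. Also $\psi[t^*,1]=1$ by (2). This contradicts (iii).

Hence positive bids have positive mass. By (ii), there is a state with $Y_\tau[u,k]=0$. By (7) and (i), $Y_\tau$ vanishes at every state reachable from it under the action $(t_0,0)$. By Definition 2, one of these states has a larger balance. Repeating the argument, $Y_\tau$ vanishes at arbitrarily large balances. But $B[t^*,b]\to0$ as $b\to\infty$, so this contradicts (2) and (iii). ∎

### A.3. Proof of Proposition 2

**Budget.** Fix $\xi_3$. If $p[t]\ge2$, then $B[t,p[t]-1]>f-2\epsilon$. By Lemma 7, the bids paid in slot $t$ then total at least $(f-2\epsilon)(p[t]-1)$. This bound is trivial if $p[t]\le1$. Summing over the $n$ most expensive slots gives
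$$(f-2\epsilon)\sum_{j=1}^np_j\le\bar p+nf=\bar p+\theta. \tag{8}$$
Since $\bar p\le\bar k$, the same bound shows that every price is at most $p_{\max}=1+\bar k/(f-2\epsilon)$.

Across the population, the score has no atoms, so $F(\text{score})$ is uniform on $[0,1]$. Hence $R$ has density at most one, and it is independent of $\xi_3$. The event $\lceil n\rho\rceil=j$ confines $R$ to an interval of length $(1-a)/(an)$. By (5), (8) and $\tilde\theta/n\le(1-\eta)(f-2\epsilon)$,
$$\bar X\le\frac{\omega(1-a)}{an}\sum_{j=1}^n\mathbb E\,p_j=\frac{\tilde\theta}{n}\sum_{j=1}^n\mathbb E\,p_j\le(1-\eta)(\bar p+\theta).$$
Thus $r\ge0$. Because $(1-\eta)\theta=\eta\bar k$, the mean of (6) is
$$\bar X+(1-\eta)(\bar k-\bar p)+r=\bar k .$$
All three terms are nonnegative, so $r\le\bar k$.

**Bounded balances.** Choose an integer $K\ge(\bar k+1+p_{\max})/\eta$. If $k\le K$, then
$$k^+\le p_{\max}+(1-\eta)K+\bar k+1\le K .$$
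Let $\Omega$ be the set of social states on the balances $\{0,\dots,K\}$ with mean karma $\bar k$. It is nonempty, convex and compact.

**Continuity.** On $\Omega$, the quantities $\nu,B,\psi,q,z,\ell_\tau,\bar p$ are continuous. So is $R$, for fixed $t,\xi_1,\xi_2$.

Take a convergent sequence in $\Omega$ and fix $t$. Because of $\xi_2$, the limiting rank almost surely avoids $a$ and the finitely many points where the prize index changes. Likewise, $f-\epsilon-\xi_3$ almost surely avoids the finitely many limiting values of $B$. For almost every draw, the prize is therefore eventually equal to its value at the limit.

By bounded convergence, the law of $X$ given $t$ is continuous, and hence so is $r$. The law of randomized rounding is continuous in its argument. Thus $\kappa$ is continuous on $\Omega$.

**Fixed point.** We use the standard argument for finite dynamic population games [14]. Map $(d,\pi)\in\Omega$ to the set of pairs $(d',\pi')$ in which $d'$ is the next day's distribution and $\pi'$ uses only minimizers of (4). These sets are nonempty convex subsets of $\Omega$. The solution of a finite discounted Bellman equation is continuous in its data, so the map has a closed graph. Kakutani's theorem gives a fixed point.

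Extend the policy to $k>K$ by choosing minimizers of (4). These balances have mass zero and cannot be reached from $k\le K$, so the result is an SNE. ∎

### A.4. Proof of Proposition 3

Fix a type with $\delta_\tau\ge\delta$ and scale its costs so that $c^*_\tau=1$. Put $e=1/n+(n+1)^2\epsilon$, so that $G=a+e$. Let $t_1,\dots,t_{n+1}$ be its $n+1$ cheapest slots, in nondecreasing order of $S_\tau$. Assumption 1 gives $S_\tau(t_i)\le i/n$.

**Step 1: a slot whose rank covers its cost.** Let $j\le n+1$ be the smallest index with
$$z[t_j]<\frac1n-(j+1)\epsilon .$$
By Lemma 8, this index exists and $\ell_\tau[t_j,0]=S_\tau(t_j)\le j/n$.

Put $\zeta=z[t_j]+\epsilon$. Then $\zeta<1/n-j\epsilon$, while $z[t_i]\ge1/n-j\epsilon$ for all $i<j$. By Lemma 8, every slot with $z[t]\le\zeta$ has $m[t]\le z[t]$. Therefore
$$F(\zeta)\ \ge\sum_{z[t]>\zeta}m[t]\ \ge\ 1-\sum_{z[t]\le\zeta}z[t]\ \ge\sum_{z[t]>\zeta}z[t]\ \ge\ (j-1)\Big(\frac1n-j\epsilon\Big).$$
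A commuter in slot $t_j$ scores at most $\zeta$, so its rank is at least $F(\zeta)-\epsilon$. Since $j(j-1)+1\le(n+1)^2$, its rank always satisfies
$$\ell_\tau[t_j,0]\le R+e. \tag{9}$$

**Step 2: what a prize buys.** Fix any value of $\xi_3$ and any $i\le n$. At most $i-1$ slots have a price above $p_i$. A commuter holding at least $p_i$ karma can therefore bid the price of one of $t_1,\dots,t_i$. By (2), it is admitted with certainty, at normalized cost at most $i/n$.

The social state is the same every day, and (6) gives $k^+\ge X$. So a prize with parameter $\rho$ secures a normalized cost of at most $\lceil n\rho\rceil/n\le\rho+e$ on the next day.

**Step 3: the Bellman inequality.** From any state, play $(t_j,0)$, and let $A$ be the event of winning a prize. On $A$, play the action from Step 2 on the next day. The joint law of $A$, $R$ and $X$ does not depend on $(u,k)$, and they are independent of the VOT transition.

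Let $H[u]=\sup_kJ_\tau[u,k]$, let $\Phi$ be the transition matrix of $\phi_\tau$, and let $\mathbf u$ be the vector of VOT levels. Applying (4) once, and a second time on $A$, gives the componentwise inequality
$$H\le\ell_\tau[t_j,0]\,\mathbf u+\delta_\tau(1-\Pr A)\,\Phi H+\delta_\tau\,\mathbb E[\mathbf 1_A(\rho+e)]\,\Phi\mathbf u+\delta_\tau^2\Pr(A)\,\Phi^2H .$$
Average over $\mathbb P_\tau$, which is invariant under $\Phi$, and divide by $\bar u_\tau$. Since
$$1-\delta_\tau(1-\Pr A)-\delta_\tau^2\Pr A=(1-\delta_\tau)(1+\delta_\tau\Pr A),$$
we obtain
$$(1+\delta_\tau\Pr A)\,\hat c_\tau\le\ell_\tau[t_j,0]+\delta_\tau\,\mathbb E[\mathbf 1_A(\rho+e)].$$

Subtract $(1+\delta_\tau\Pr A)\,G$ from both sides. Using (9), the identity $a-\rho=a(R-a)/(1-a)$, and (5),
$$
\begin{aligned}
(1+\delta_\tau\Pr A)(\hat c_\tau-G)&\le\mathbb E(R-a)^+-\delta_\tau\,\mathbb E[\mathbf 1_A(a-\rho)]\\
&=\Big(1-\frac{\delta_\tau\,\omega\,a}{1-a}\Big)\mathbb E(R-a)^+\\
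&=\Big(1-\frac{\delta_\tau}{\delta}\Big)\mathbb E(R-a)^+\ \le\ 0 .
\end{aligned}
$$
Thus $\hat c_\tau\le G$, and Lemma 9 gives $\bar c_\tau\le\hat c_\tau$.

Finally, Assumption 1 implies $e\to0$ and $n\epsilon\to0$ as $n\to\infty$, while $\eta\to0$ as $\bar k\to\infty$. This gives the limit of $G$. ∎

### A.5. Proof of Corollary 4

Fix a type $\tau$ and a time $t_\tau$ that attains $c^{\rm NOM}_\tau$. Let a commuter of any type $\tau'$ arrive at $t$ under NOM. It does not prefer $t_\tau$, so
$$S_{\tau'}(t)\le\alpha_{\tau'}w^0(t_\tau)+S_{\tau'}(t_\tau)\le\mu\,c^{\rm NOM}_\tau+(S_{\tau'}-S_\tau)(t_\tau).$$
The function $S_{\tau'}-S_\tau$ takes values between $\beta(t^*_{\tau'}-t^*_\tau)$ and $-\gamma(t^*_{\tau'}-t^*_\tau)$. Any two of its values therefore differ by at most $(\beta+\gamma)D$. Hence every arrival time satisfies
$$S_\tau(t)\le\mu\,c^{\rm NOM}_\tau+(\beta+\gamma)D .$$
Serving the whole population takes time at least $L$. By (1), the right-hand side is thus at least $c^*$. The hypothesis now gives $c^{\rm NOM}_\tau>Gc^*$, and Proposition 3 completes the proof. ∎

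### A.6. Proof of Proposition 5

Normalize the VOT to one. Take $(x,\lambda)=(\bar c,1)$ for the first claim and $(x,\lambda)=(\hat c,\delta)$ for the second. In both cases $\gamma/(\alpha+\gamma)\le\lambda\le1$. Lemma 9 gives $x\le\ell[t,0]\le C[t]$ for every slot. Define
$$h(y)=\lambda(x-y)^+-(y-x)^+=\min\{\lambda(x-y),\,x-y\}.$$
Let $\ell$ denote the expected cost of the action taken by a randomly drawn commuter.

**Step 1: $\mathbb E\,h(\ell)\ge0$.** In the first case, $\mathbb E\,h(\ell)=\bar c-\mathbb E\,\ell=0$.

In the second case, put $Y[k]=\sup_{k'}J[k']-J[k]\ge0$. Every equilibrium action satisfies
$$Y[k]=x-\ell[t,b]+\delta\,\mathbb E\big[Y[k^+]\mid k,t,b\big].$$
Since $Y\ge0$, the last term is at least $(\ell[t,b]-x)^+$. Averaging and using stationarity gives
$$(1-\delta)\,\mathbb E\,Y=\mathbb E(x-\ell),\qquad \delta\,\mathbb E\,Y\ge\mathbb E(\ell-x)^+ .$$
Thus $\delta\,\mathbb E(x-\ell)\ge(1-\delta)\,\mathbb E(\ell-x)^+$, which rearranges to $\mathbb E\,h(\ell)\ge0$.

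**Step 2: from actions to lanes.** With $Z$ as in Lemma 10, we claim that every action satisfies
$$h(\ell[t,b])\le\mathbb E\big[\lambda\mathbf 1_{\rm fast}(x-Z)^+-(Z-x)^+\ \big|\ t,b\big]. \tag{10}$$

If $S(t)\ge x$, then $Z\ge x$ in both lanes. Since $C[t]\ge M[t]$, we get $h(\ell[t,b])\le x-\ell[t,b]\le\mathbb E[x-Z\mid t,b]$, which is (10).

If $S(t)<x$, use
$$h(\ell[t,b])\le\lambda\psi[t,b]\,(x-S(t))-\lambda(1-\psi[t,b])\,(C[t]-x).$$
It suffices to show that $\lambda(C[t]-x)\ge(M[t]-x)^+$. This holds when $M[t]\le x$, because $C[t]\ge x$. Otherwise $M[t]=S(t+w[t])\le x+\gamma w[t]$, and so
$$C[t]-x=\alpha w[t]+M[t]-x\ge(1+\alpha/\gamma)(M[t]-x).$$
Since $\lambda(1+\alpha/\gamma)\ge1$, (10) follows.

**Step 3: capacity.** Put $x'=x+\beta\Delta$. Lemma 10 gives
$$\mathbb E\big[\mathbf 1_{\rm fast}(x-Z)^+\big]\le\int_0^{x'}\frac{\theta y}{c^*}\,dy=\frac{\theta x'^2}{2c^*}$$
and
$$\mathbb E(Z-x)^+\ge\int_{x'}^\infty\Big(1-\frac y{c^*}\Big)^+dy=\frac{\big((c^*-x')^+\big)^2}{2c^*}.$$
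With Steps 1 and 2, these yield $\sqrt{\lambda\theta}\,x'\ge c^*-x'$. Therefore $x\ge c^*/(1+\sqrt{\lambda\theta})-\beta\Delta$. ∎

### A.7. Proof of Proposition 6

Normalize the VOT to one and let $x=\min_t\ell[t,0]$. Then $x\le C[t]$ for all $t$, and $x\le c^*$ by Appendix A.2.

Under CARMA, $J$ is nonincreasing in karma [1, Lemma 7]. This follows by value iteration, since the law of the karma increment depends only on the action and the feasible set grows with $k$. A zero bid pays nothing, and redistribution does not depend on the action. Hence every equilibrium action has $\ell[t,b]\le x$. Summing over the users of slot $t$ gives
$$m^{\rm slow}[t]\,(C[t]-x)\le m^{\rm fast}[t]\,(x-S(t))\le fc^*. \tag{11}$$

Put $\chi=\theta(1+\gamma/\alpha)/(1-\theta)$. We show by induction over the slots that $C[t]\le x+\chi c^*$ whenever $w[t]>0$. Let $v=L\,m^{\rm slow}[t]/(1-\theta)$, so that $w[t]=w[t-\Delta]+v-\Delta$.

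- If $v\ge\alpha\Delta/(\alpha+\gamma)$, the claim follows from (11).
- Otherwise $w[t-\Delta]>w[t]>0$ and $C[t]-C[t-\Delta]\le\alpha(v-\Delta)+\gamma v<0$. The induction hypothesis then gives the claim.

A commuter who does not queue has $Z=S(t)\le\ell[t,b]\le x$. A commuter who queues has $Z\le C[t]\le x+\chi c^*$. Lemma 10 therefore gives $x+\chi c^*+\beta\Delta\ge c^*$.

A realized cost below $x$ occurs only on the fast lane, in a slot with $S(t)<c^*$. There are fewer than $n$ such slots, so these commuters have mass at most $\theta$. Consequently
$$\bar c\ge(1-\theta)\,x\ge(1-\theta)(1-\chi)c^*-\beta\Delta=\big(1-(2+\gamma/\alpha)\theta\big)c^*-\beta\Delta .\qquad ∎$$

## References

[1] E. Elokda, C. Cenedese, K. Zhang, A. Censi, J. Lygeros, E. Frazzoli, F. Dörfler, CARMA: Fair and efficient bottleneck congestion management via non-tradable karma credits, arXiv:2208.07113.

[2] W. Vickrey, Congestion theory and transport investment, American Economic Review 59 (1969).

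[3] R. Arnott, A. de Palma, R. Lindsey, Economics of a bottleneck, Journal of Urban Economics 27 (1990).

[4] C. Daganzo, R. Garcia, A Pareto improving strategy for the time-dependent morning commute problem, Transportation Science 34 (2000).

[5] M. Fosgerau, How a fast lane may replace a congestion toll, Transportation Research Part B 45 (2011).

[6] J. Hall, Pareto improvements from Lexus Lanes: The effects of pricing a portion of the lanes on congested highways, Journal of Public Economics 158 (2018).

[7] R. Lamotte, A. de Palma, N. Geroliminis, Can dynamic priority be Pareto improving?, Transportation Research Board Annual Meeting (2020).

[8] J. Rouwendal, E. Verhoef, J. Knockaert, Give or take? Rewards versus charges for a congested bottleneck, Regional Science and Urban Economics 42 (2012).

[9] Y. Nie, A new tradable credit scheme for the morning commute problem, Networks and Spatial Economics 15 (2015).

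[10] D. Merugu, B. Prabhakar, N. Rama, An incentive mechanism for decongesting the roads: A pilot program in Bangalore, NetEcon (2009).

[11] D. Rey, V. Dixit, J.-L. Ygnace, S. T. Waller, An endogenous lottery-based incentive mechanism to promote off-peak usage in congested transit systems, Transport Policy 46 (2016).

[12] E. Lazear, S. Rosen, Rank-order tournaments as optimum labor contracts, Journal of Political Economy 89 (1981).

[13] E. Elokda, S. Bolognani, A. Censi, F. Dörfler, E. Frazzoli, A self-contained karma economy for the dynamic allocation of common resources, arXiv:2207.00495.

[14] E. Elokda, A. Censi, S. Bolognani, Dynamic population games, arXiv:2104.14662.

[15] E. Elokda, A. Censi, E. Frazzoli, F. Dörfler, S. Bolognani, A vision for trustworthy, fair, and efficient socio-technical control using karma economies, arXiv:2506.17115.

[16] E. Elokda, R. Wang, K. H. Johansson, A. Fontan, Flexible electric vehicle charging with karma, arXiv:2604.07246.

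[17] A. Gorokh, S. Banerjee, K. Iyer, The remarkable robustness of the repeated Fisher market, ACM Conference on Economics and Computation (2021).

[18] D. X. Lin, D. Hall, G. Fikioris, S. Banerjee, É. Tardos, Online resource sharing: Better robust guarantees via randomized strategies, arXiv:2505.13824.

[19] E. Csóka, A 1.283 price-of-anarchy bound for the repeated virtual first-price auction, arXiv:2609.05499.

[20] D. Abreu, D. Pearce, E. Stacchetti, Toward a theory of discounted repeated games with imperfect monitoring, Econometrica 58 (1990).
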